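# Optimal Coregionalisation of Isotropic Gaussian Fields on Metric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variables observed on the same network usually have different correlation ranges. We ask how strongly they can be correlated when each keeps a prescribed covariance that is isotropic in the resistance metric. For exponential marginals with different ranges, symmetric cross-covariances force the collocated correlation towards zero on highly branched networks. We prove that asymmetry removes this degeneracy. On every graph with Euclidean edges, the exponential fields of all decay rates can be realised jointly, with correlation at least $2\sqrt{ab}/(a+b)$ at every point between the fields of rates $a$ and $b$. This constant is best possible, and it does not depend on the network or on the number of variables. For two arbitrary completely monotone marginals, the optimal constant for trees is an explicit trace norm $\mathcal F$, and the one for all graphs lies between $\mathcal F^2$ and $\mathcal F$. We also extend moving average constructions from trees to graphs with cycles. This gives closed-form asymmetric, nonstationary and compactly supported matrix-valued kernels that are valid on every network.

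## 1 Introduction

### 1.1 Context: Several Variables on One Network

Anderes, Møller and Rasmussen (2020) showed that a completely monotone function of the resistance metric $d$ is a covariance function on every graph with Euclidean edges. No condition on the size or topology of the network has to be checked. Bolin and Simas (2026) extended this to all compact metric graphs.

The vector-valued theory begins with Filosi, Porcu, Emery, Agostinelli and Alegría (2025). They argue that the distance between two different variables need not be $d$, and they build a matrix-valued metric as a pseudo-variogram. They point out that its homogeneity gives identical marginals, relax this through scale mixtures, and mention asymmetric metrics as a possibility.

Later work has followed two directions. Alegría (2026a) gives nonstationary kernels with a separate range for each component. Their isotropic members are expressed through generalised Stieltjes functions of order $1/2$, a class that excludes the exponential. Alegría (2026b) obtains the multivariate Matérn model on trees after changing the metric. On trees one can also use the older tail-down moving averages of Ver Hoef and Peterson (2010), which rely on each point having a unique path to the outlet.

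### 1.2 Challenge

A basic problem of multivariate geostatistics is to decide which cross-dependence is compatible with given marginal covariances (Genton and Kleiber, 2015). We consider the following version.

> Given isotropic marginal covariances, how large a collocated correlation can be guaranteed at every point of every network?

Take the simplest marginals, $e^{-ad}$ and $e^{-bd}$ with $a\ne b$. Proposition 3.1 shows that symmetric cross-covariances guarantee no positive correlation. This covers every element-wise function of $d$, and every element-wise function of the metric of Filosi et al. (2025). Exponentiating another pseudo-variogram fails as well. We know of no earlier positive bound that is valid on all networks.

### 1.3 Contributions: Road Map

1. For any number of exponential marginals, we solve the problem exactly (Theorems 3.2 and 3.3). This is the main result. The field is built by a differential equation in the range parameter, and a comparison principle shows that trees are the least favourable networks.
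2. We give a moving average construction on arbitrary graphs (Theorem 3.4). It leads to closed-form kernels based on an asymmetric matrix-valued distance, with a sharp validity condition (Theorem 3.5).
3. For two general marginals, we find the exact answer for trees (Theorem 4.1). For all graphs, we determine the optimal mean square discrepancy within a factor of two, and exactly when one marginal is exponential (Theorem 3.8).

Section 2 collects the background. Sections 3 and 4 state the results, and Section 5 lists what remains open. The proofs are in Appendix A, and Appendix B works through an example.

## 2 Mathematical Background

### 2.1 Notation

Bold letters denote vectors and matrices. We write $\mathbf 1$ for the all-ones vector, $\mathbf J=\mathbf 1\mathbf 1^\top$, and $\boldsymbol\delta_u$ for a coordinate vector. Exponentials, minima $\wedge$, positive parts and the order $\le$ act on matrices element-wise, and $\circ$ is the element-wise product. Inverses and square roots are meant in the matrix sense, and $\mathbf A\succeq\mathbf B$ means that $\mathbf A-\mathbf B$ is positive semidefinite.

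All fields are centred and Gaussian. A $p$-variate kernel has entries $K_{ij}(u,v)=\operatorname{Cov}(Z_i(u),Z_j(v))$. For $a,b>0$, put

$$\rho(a,b)=\frac{2\sqrt{ab}}{a+b}.$$

### 2.2 Graphs with Euclidean edges and their metrics

A *graph with Euclidean edges* $\mathcal G$ is a finite, simple, connected graph $(V,E)$ whose edges are segments of lengths $\ell(e)>0$. The points of these segments count as points of $\mathcal G$. Let $\mathbf L$ be the Laplacian matrix with conductances $w(e)=1/\ell(e)$.

We use three known facts about $d$ (Anderes et al., 2020, Propositions 2 and 3; Bolin and Simas, 2026, Section 3). It is a metric. It is unchanged when a point of an edge is declared a vertex. On $V$, it is the effective resistance associated with $\mathbf L$. In particular, on a tree it is the path length.

Fix a *root* $o\in V$ and define

$$h(u)=d(u,o),\qquad g(u,v)=\tfrac12\{h(u)+h(v)-d(u,v)\},\qquad x_{uv}=h(u)-g(u,v).$$

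The triangle inequality gives $g\ge0$ and $x_{uv}\ge0$, and clearly

$$x_{uv}+x_{vu}=d(u,v).$$

On a tree, $x_{uv}$ is the distance from $u$ to the point where the paths from $u$ and $v$ to the root meet.

### 2.3 Classes of matrices

A symmetric positive definite matrix is a *potential* if its inverse has nonpositive off-diagonal entries and nonnegative row sums. The basic example is the Green matrix $\mathbf G_o=[g(u,v)]_{u,v\in V\setminus\{o\}}$. Its inverse is $\mathbf L$ with the row and column of $o$ deleted.

### 2.4 Classes of functions and operators

Let $\mathcal C$ be the class of functions

$$\psi(r)=\int e^{-sr}\,\mu(\mathrm ds),\qquad \mu\text{ a probability measure on }(0,\infty).$$

These are the completely monotone correlation functions that vanish at infinity. The functions $e_s(t)=\sqrt{2s}\,e^{-st}$ are unit vectors of $L^2(0,\infty)$, and $\langle e_a,e_b\rangle=\rho(a,b)$. To $\psi\in\mathcal C$ we attach the positive operator of unit trace

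$$H_\psi=\int e_s\otimes e_s\,\mu(\mathrm ds).$$

It is the Hankel operator with kernel $-2\psi'(t+t')$. Its discrete analogue appears in the work of Haagerup, Steenstrup and Szwarc (2010) on radial kernels on trees.

Write $\|\cdot\|_q$ for the Schatten norms. For positive trace class operators, or positive semidefinite matrices, set

$$\mathcal F(H_1,H_2)=\|H_1^{1/2}H_2^{1/2}\|_1,\qquad \mathcal A(H_1,H_2)=\operatorname{tr}(H_1^{1/2}H_2^{1/2}).$$

If $H_i=B_iB_i^*$ with $B_i$ Hilbert–Schmidt, polar decomposition gives

$$\mathcal F(H_1,H_2)=\|B_1^*B_2\|_1=\max_{\|O\|\le1}\operatorname{tr}(B_1OB_2^*)\le(\operatorname{tr}H_1\operatorname{tr}H_2)^{1/2}.\tag{1}$$

The off-diagonal block of a positive semidefinite matrix has the form $\mathbf A_1^{1/2}\mathbf O\mathbf A_2^{1/2}$, where $\mathbf A_1,\mathbf A_2$ are the diagonal blocks and $\|\mathbf O\|\le1$. Hence, as in Olkin and Pukelsheim (1982),

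$$\begin{bmatrix}\mathbf A_1&\mathbf C\\ \mathbf C^\top&\mathbf A_2\end{bmatrix}\succeq0\quad\Longrightarrow\quad\operatorname{tr}\mathbf C\le\mathcal F(\mathbf A_1,\mathbf A_2).\tag{2}$$

## 3 General Results

### 3.1 Two Obstructions

**Proposition 3.1.** *Let $0<a<b$.*

1. *Let $u_1,\dots,u_N$ be at distance $\ell>0$ from a point $u_0$, and at mutual distances at least $2\ell-\delta$, where $0\le\delta\le2\ell$. If a bivariate field has $K_{11}=e^{-ad}$, $K_{22}=e^{-bd}$ and $K_{12}(u,v)=K_{12}(v,u)$ for all $u,v$, then*
$$|K_{12}(u_0,u_0)|\le\frac{2\sqrt{N^{-1}+b\delta}}{e^{-a\ell}-e^{-b\ell}}.$$
2. *If a pseudo-variogram $\Gamma_{ij}(u,v)=\operatorname{Var}(Y_i(u)-Y_j(v))$ has $\Gamma_{11}=ad$ and $\Gamma_{22}=bd$, then*
$$\sup_u\Gamma_{12}(u,u)\ge\tfrac14(\sqrt b-\sqrt a)^2\operatorname{diam}(\mathcal G,d).$$

The first bound tends to zero on stars with many edges, and on deep binary trees with short internal edges. By the second, the kernel $\exp(-\boldsymbol\Gamma)$ has, at some point, a collocated correlation that is exponentially small in the diameter.

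### 3.2 The Optimal Construction

**Theorem 3.2.** *Let $\mathcal G$ be any graph with Euclidean edges, with any root. There is a Gaussian field $\{Z_a(u):a>0,\ u\in\mathcal G\}$ such that, for all $a,b>0$ and $u,v\in\mathcal G$,*

$$\operatorname{Cov}(Z_a(u),Z_a(v))=e^{-a\,d(u,v)},\tag{3}$$

$$\operatorname{Cov}(Z_a(u),Z_b(v))\ge\rho(a,b)\,e^{-a x_{uv}-b x_{vu}}.\tag{4}$$

*In particular, $Z_a(u)$ and $Z_b(u)$ have correlation at least $\rho(a,b)$ at every point $u$.*

This single field attains the best universal constant for all pairs of rates at once.

**Theorem 3.3.** *Let $a_1,\dots,a_p>0$, and let $r_{ij}$, $i<j$, be real numbers. The following are equivalent.*

1. *Every graph with Euclidean edges carries a $p$-variate field with $K_{ii}=e^{-a_id}$ and $K_{ij}(u,u)\ge r_{ij}$ for all $u$ and all $i<j$.*
2. *Every Euclidean tree carries such a field.*
3. *$r_{ij}\le\rho(a_i,a_j)$ for all $i<j$.*

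The idea behind Theorem 3.2 is as follows. On a tree, one can change the range of an exponential field by filtering it along the path to the root. On a general graph, the ancestor of a point at a given height is not defined. We replace it by a probability distribution on the vertices, and change the range infinitesimally. The distribution is chosen so that the marginal covariance evolves exactly as on a tree. Jensen's inequality then shows that the cross-covariances can only be larger than the tree formula predicts.

### 3.3 Closed-Form Kernels

The field of Theorem 3.2 has no explicit cross-covariance. The next construction does.

**Theorem 3.4.** *For each $u\in\mathcal G$, let $\boldsymbol\xi_u:(0,\infty)\to\mathbb R^p$ be measurable, with $\int_0^\infty t\,\|\boldsymbol\xi_u(t)\|^2\,\mathrm dt<\infty$. Then*

$$\mathbf K(u,v)=\int_0^\infty t\;\boldsymbol\xi_u(t+x_{uv})\,\boldsymbol\xi_v(t+x_{vu})^\top\,\mathrm dt\tag{5}$$

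*is positive semidefinite on $\mathcal G$.*

Without the factor $t$, this is the tail-down model on a tree. The factor is what makes it valid in the presence of cycles.

Given arbitrary functions $a_1,\dots,a_p:\mathcal G\to(0,\infty)$, define the asymmetric matrix-valued distance

$$D_{ij}(u,v)=a_i(u)\,x_{uv}+a_j(v)\,x_{vu}.$$

For constant $a_i$, it reads

$$D_{ij}(u,v)=\frac{a_i+a_j}2\,d(u,v)+\frac{a_i-a_j}2\,\{d(u,o)-d(v,o)\}.$$

**Theorem 3.5.** *Let $\boldsymbol\Psi(r)=\int_{[0,\infty)}e^{-sr}\,\mathbf F(\mathrm ds)$, where $\mathbf F$ is a finite measure with values in the positive semidefinite $p\times p$ matrices. If $\gamma\ge2$, then*

$$K_{ij}(u,v)=\rho\big(a_i(u),a_j(v)\big)^{\gamma}\;\Psi_{ij}\big(D_{ij}(u,v)\big)\tag{6}$$

*is positive semidefinite on every graph with Euclidean edges. If $\gamma<2$, this fails on some cycle, with $\Psi_{ij}(r)=e^{-r}$, for some $p$ and some constants $a_i$.*

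Take $\gamma=2$ and constant $a_i$. The marginals of (6) are $\Psi_{ii}(a_id)$, so they are isotropic, have free ranges and do not involve the root. The collocated covariance $\rho(a_i,a_j)^2\Psi_{ij}(0)$ is the same at every point. For variable $a_i$, the model is a network counterpart of the kernels of Paciorek and Schervish (2006).

Choosing the components $\sqrt2\,b_i^{-1}1_{(0,b_i)}$ in (5) gives compact supports.

**Corollary 3.6.** *For any $b_1,\dots,b_p>0$, the kernel*

$$K_{ij}(u,v)=\frac{\big(\min\{b_i-x_{uv},\ b_j-x_{vu}\}\big)_+^2}{b_ib_j}$$

*is positive semidefinite on every graph with Euclidean edges. It has unit variances and vanishes when $d(u,v)\ge b_i+b_j$.*

The marginals are the Askey functions $(1-d_o/b_i)_+^2$ of the metric $d_o(u,v)=\frac12\{d(u,v)+|h(u)-h(v)|\}$, which satisfies $d/2\le d_o\le d$. They are not functions of $d$ alone. In exchange, the exponent $2$ works on all networks, whereas the exponents of Filosi et al. (2025) grow with the number of leaves of a tree.

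### 3.4 Generalisations

Mixing over the rates gives arbitrary marginals in $\mathcal C$.

**Corollary 3.7.** *Let $(S_1,\dots,S_p)$ be a random vector with positive components, and let $\psi_i(r)=\mathbb E\,e^{-rS_i}$. Every $\mathcal G$ carries a field with $K_{ii}=\psi_i(d)$ and $K_{ij}(u,u)\ge\mathbb E\,\rho(S_i,S_j)$ for all $u,i,j$. In particular, for any $\psi\in\mathcal C$, the marginals $\psi(a_id)$ admit collocated correlations of at least $\rho(a_i,a_j)$.*

For $\psi_1,\psi_2\in\mathcal C$, define

$$c_{\mathcal G}(\psi_1,\psi_2)=\sup_{\mathbf K}\ \inf_{u\in\mathcal G}K_{12}(u,u),\qquad c(\psi_1,\psi_2)=\inf_{\mathcal G}c_{\mathcal G}(\psi_1,\psi_2).$$

The supremum is over all bivariate covariance kernels on $\mathcal G$ with $K_{ii}=\psi_i(d)$. From now on, $H_i=H_{\psi_i}$, $\mu_i$ is the mixing measure of $\psi_i$, and $\mathcal F$ and $\mathcal A$ without arguments are evaluated at $(H_1,H_2)$. By (1), $\mathcal F$ is the trace norm of the integral operator from $L^2(\mu_2)$ to $L^2(\mu_1)$ with kernel $\rho$.

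**Theorem 3.8.** *For all $\psi_1,\psi_2\in\mathcal C$,*

$$0<\mathcal F^2\le\mathcal A\le c(\psi_1,\psi_2)\le\mathcal F.$$

*If $\psi_1(r)=e^{-ar}$, then*

$$c(\psi_1,\psi_2)=\mathcal F=\Big(\int\rho(a,s)^2\,\mu_2(\mathrm ds)\Big)^{1/2}.$$

Consequently, the smallest bound on $\mathbb E(Z_1(u)-Z_2(u))^2$ that can be achieved at all points of all networks lies between $2(1-\mathcal F)$ and $4(1-\mathcal F)$.

## 4 Euclidean Trees

The upper bounds in Theorems 3.3 and 3.8 come from trees, where the bivariate problem has an exact solution for all marginals.

**Theorem 4.1.** *For all $\psi_1,\psi_2\in\mathcal C$,*

$$\inf\{c_{\mathcal G}(\psi_1,\psi_2):\mathcal G\text{ a Euclidean tree}\}=\mathcal F.$$

*Every tree carries a field with these marginals whose collocated correlation equals $\mathcal F$ at every point.*

The field that attains $\mathcal F$ is a tail-down moving average driven by a Hilbert space valued noise. The substance of the theorem is that no other construction improves on it uniformly over trees.

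## 5 Conclusions

Any completely monotone marginals in $\mathcal C$ can be coupled on any network, with a collocated correlation bounded below by a positive constant that depends only on the marginals. For exponential marginals the best constant is $2\sqrt{ab}/(a+b)$, and asymmetric cross-covariances are needed to obtain any positive constant when $a\ne b$.

Two questions are not settled here. The first is whether $c(\psi_1,\psi_2)=\mathcal F$ when neither marginal is exponential. The second arises if the collocated correlation is required to be constant over the network. For exponential marginals, our results then place the best universal value between $\rho(a,b)^2$ and $\rho(a,b)$.

## Appendix A. Technical Results and Proofs

**Reduction to the vertices.** Any finite subset of $\mathcal G$ becomes part of $V$ after subdividing edges, and this leaves $d$ unchanged. Positive semidefiniteness therefore only needs to be proved on $V$, for an arbitrary graph.

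The same holds for the existence statements. Each asks for a kernel with values in $[-1,1]$ that satisfies closed conditions, every one of which involves finitely many points. By Tychonoff's theorem, it suffices to satisfy any finite set of these conditions. So it suffices to construct the field on $V$.

The first two lemmas are essentially contained in the theory of Hadamard functions of inverse M-matrices (Chen, 2004; Dellacherie, Martínez and San Martín, 2009, 2014). We include proofs of the forms that we need.

**Lemma A.1.** *Let $\mathbf U$ be a potential and $t\ge0$. The matrix $\boldsymbol\Omega_t=(\mathbf U\wedge t)\,\mathbf U^{-1}$ has nonnegative entries and row sums at most $1$. Moreover, $(\mathbf U-t\mathbf J)_+=(\mathbf I-\boldsymbol\Omega_t)\mathbf U\succeq0$.*

*Proof.* Let $\mathbf Q=\mathbf U^{-1}$ and $\boldsymbol f=\mathbf U\boldsymbol\delta_u$. Row $u$ of $\boldsymbol\Omega_t$ is the transpose of $\mathbf Q(\boldsymbol f\wedge t)$.

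Both $\mathbf Q\boldsymbol f$ and $\mathbf Q(t\mathbf 1)$ are nonnegative. At a given index $v$, the vector $\boldsymbol f\wedge t$ agrees with one of $\boldsymbol f$ and $t\mathbf 1$, and at the other indices it does not exceed that vector. The off-diagonal entries of $\mathbf Q$ are nonpositive, so $(\mathbf Q(\boldsymbol f\wedge t))_v\ge0$. The row sum is

$$(\mathbf Q\mathbf 1)^\top(\boldsymbol f\wedge t)\le(\mathbf Q\mathbf 1)^\top\boldsymbol f=1.$$

Hence $\boldsymbol\Omega_t$ has spectral radius at most $1$. It is similar to the symmetric matrix $\mathbf U^{-1/2}(\mathbf U\wedge t)\mathbf U^{-1/2}$, so $\mathbf U\succeq\mathbf U\wedge t$. The difference of these two matrices is $(\mathbf U-t\mathbf J)_+$. ∎

Write $\mathbf G=[g(u,v)]_{u,v\in V}$ and $\mathbf U_a=\exp(2a\mathbf G)$. Then

$$(\mathbf U_a)_{uv}=e^{ah(u)}\,e^{-a\,d(u,v)}\,e^{ah(v)}.\tag{7}$$

**Lemma A.2.** *For $a>0$, the matrix $\mathbf U_a$ is a potential, and $\mathbf U_a^{-1}\mathbf 1=\boldsymbol\delta_o$.*

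*Proof.* Let $T$ be the largest entry of $\mathbf G_o$, and let $\boldsymbol\Omega_t$ be attached to $\mathbf G_o$ by Lemma A.1. For $0\le r\le T$,

$$e^{2ar}-1=2ar+\int_0^T4a^2e^{2at}(r-t)_+\,\mathrm dt.$$

Therefore $\mathbf B=\exp(2a\mathbf G_o)-\mathbf J$ satisfies $\mathbf B\succeq2a\mathbf G_o$, and

$$\mathbf B=(\kappa\mathbf I-\mathbf N)\mathbf G_o,\qquad\kappa=2ae^{2aT},\qquad\mathbf N=\int_0^T4a^2e^{2at}\,\boldsymbol\Omega_t\,\mathrm dt.$$

The matrix $\mathbf N$ is nonnegative with row sums at most $\kappa-2a$, so the Neumann series gives $(\kappa\mathbf I-\mathbf N)^{-1}\ge0$. As $\mathbf B$ is symmetric,

$$\mathbf B^{-1}\mathbf 1=(\kappa\mathbf I-\mathbf N^\top)^{-1}\mathbf G_o^{-1}\mathbf 1\ge0.$$

Listing the root first,

$$\mathbf U_a=\begin{bmatrix}1&\mathbf 1^\top\\ \mathbf 1&\mathbf B+\mathbf J\end{bmatrix}.$$

The Schur complement of the first entry is $\mathbf B$. Thus $\mathbf U_a$ is positive definite, and the off-diagonal part of column $o$ of $\mathbf U_a^{-1}$ is $-\mathbf B^{-1}\mathbf 1\le0$.

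By (7), changing the root multiplies $\mathbf U_a$ on both sides by a positive diagonal matrix. This preserves the signs of the entries of the inverse. Since any vertex can serve as the root, all off-diagonal entries of $\mathbf U_a^{-1}$ are nonpositive. Finally, $\mathbf U_a\boldsymbol\delta_o=\mathbf 1$. ∎

### Proof of Proposition 3.1

For the first part, let $\bar Z_i=N^{-1}\sum_kZ_i(u_k)$. Then

$$\operatorname{Var}\big(\bar Z_1-e^{-a\ell}Z_1(u_0)\big)=\operatorname{Var}\bar Z_1-e^{-2a\ell}\le N^{-1}+e^{-a(2\ell-\delta)}-e^{-2a\ell}\le N^{-1}+a\delta.$$

The same bound holds for $Z_2$ with $b$ in place of $a$. By symmetry, $\operatorname{Cov}(\bar Z_1,Z_2(u_0))$ and $\operatorname{Cov}(\bar Z_2,Z_1(u_0))$ have a common value $\kappa$. By the Cauchy–Schwarz inequality, both $|\kappa-e^{-a\ell}K_{12}(u_0,u_0)|$ and $|\kappa-e^{-b\ell}K_{12}(u_0,u_0)|$ are at most $\sqrt{N^{-1}+b\delta}$. The claim follows.

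For the second part, the triangle inequality in $L^2$ gives

$$\sqrt{b\,d(u,v)}\le\sqrt{\Gamma_{12}(u,u)}+\sqrt{a\,d(u,v)}+\sqrt{\Gamma_{12}(v,v)}.$$

Take the supremum over $u$ and $v$. ∎

### Proof of Theorem 3.2

*Step 1: the generator.* All entries of $\mathbf U_a$ are at least $1$. For $t\ge1$, put

$$\boldsymbol\Omega_{a,t}=(\mathbf U_a\wedge t)\,\mathbf U_a^{-1}.$$

By Lemmas A.1 and A.2, this matrix is nonnegative, and $\boldsymbol\Omega_{a,t}\mathbf 1=(\mathbf U_a\wedge t)\boldsymbol\delta_o=\mathbf 1$. So its rows are probability vectors. It equals $\mathbf I$ once $t$ exceeds every entry of $\mathbf U_a$. Define

$$\mathbf M_a=\frac1{2a}\Big\{(\mathbf I-\boldsymbol\Omega_{a,1})+\int_1^\infty(\mathbf I-\boldsymbol\Omega_{a,t})\,\frac{\mathrm dt}t\Big\}.$$

This matrix is continuous in $a>0$, has nonpositive off-diagonal entries, and satisfies $\mathbf M_a\mathbf 1=\mathbf 0$.

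*Step 2: Jensen's inequality.* We claim that, for $m\ge a$,

$$\mathbf M_a\mathbf U_m\le\Big(\frac1{2a}-\frac1{2m}\Big)(\mathbf U_m-\mathbf J)+\mathbf G\circ\mathbf U_m,\qquad\text{with equality if }m=a.\tag{8}$$

Let $q=m/a\ge1$, so that the entries of $\mathbf U_m$ are the $q$-th powers of those of $\mathbf U_a$. Fix $u,v$ and write $z=(\mathbf U_a)_{uv}$. Since $\boldsymbol\Omega_{a,t}\mathbf U_a=\mathbf U_a\wedge t$, Jensen's inequality gives

$$(\boldsymbol\Omega_{a,t}\mathbf U_m)_{uv}=\sum_{y\in V}(\boldsymbol\Omega_{a,t})_{uy}\,(\mathbf U_a)_{yv}^{\,q}\ge(z\wedge t)^q,$$

with equality if $q=1$. Hence

$$2a\,(\mathbf M_a\mathbf U_m)_{uv}\le z^q-1+\int_1^z(z^q-t^q)\,\frac{\mathrm dt}t=\Big(1-\frac1q\Big)(z^q-1)+z^q\log z.$$

As $\log z=2a\,g(u,v)$, this is (8).

*Step 3: the field and its marginals.* Let $\boldsymbol Y_1$ be Gaussian with covariance $\mathbf U_1$. Define $\boldsymbol Y_a$ for all $a>0$ by the linear differential equation

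$$\partial_a\boldsymbol Y_a=\mathbf M_a\boldsymbol Y_a.$$

These vectors are jointly Gaussian. The covariance matrix $\boldsymbol\Sigma_a$ of $\boldsymbol Y_a$ solves

$$\partial_a\boldsymbol\Sigma_a=\mathbf M_a\boldsymbol\Sigma_a+\boldsymbol\Sigma_a\mathbf M_a^\top.$$

By the equality case of (8), $\mathbf M_a\mathbf U_a=\mathbf G\circ\mathbf U_a=\frac12\partial_a\mathbf U_a$, which is symmetric. So $\mathbf U_a$ solves the same equation, and it agrees with $\boldsymbol\Sigma_a$ at $a=1$. By uniqueness, $\boldsymbol\Sigma_a=\mathbf U_a$ for all $a$. Set

$$Z_a(u)=e^{-ah(u)}\,Y_a(u).$$

Then (3) follows from (7).

*Step 4: comparison.* Fix $b$. For $0<a\le b$, put $m=(a+b)/2\ge a$ and

$$\mathbf T_a=\mathbf J+\rho(a,b)(\mathbf U_m-\mathbf J).$$

We have $\partial_a\log\rho(a,b)=\frac1{2a}-\frac1{2m}$ and $\partial_a\mathbf U_m=\mathbf G\circ\mathbf U_m$. Thus $\partial_a\mathbf T_a$ is $\rho(a,b)$ times the right side of (8). Since $\mathbf M_a\mathbf J=\mathbf 0$, the matrix $\mathbf M_a\mathbf T_a$ is $\rho(a,b)$ times the left side. Therefore

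$$\mathbf R_a:=\partial_a\mathbf T_a-\mathbf M_a\mathbf T_a\ge0.$$

The difference $\mathbf E_a=\mathbb E(\boldsymbol Y_a\boldsymbol Y_b^\top)-\mathbf T_a$ satisfies $\mathbf E_b=\mathbf 0$ and $\partial_a\mathbf E_a=\mathbf M_a\mathbf E_a-\mathbf R_a$. By variation of constants,

$$\mathbf E_a=\int_a^b\mathbf P_{a,s}\mathbf R_s\,\mathrm ds,\qquad\text{where }\ \partial_a\mathbf P_{a,s}=\mathbf M_a\mathbf P_{a,s},\quad\mathbf P_{s,s}=\mathbf I.$$

For $a\le s$, Euler's scheme expresses $\mathbf P_{a,s}$ as a limit of products of matrices $\mathbf I-\varepsilon\mathbf M_r$, with $r\in[a,s]$ and $\varepsilon\downarrow0$. By Step 1, these matrices are nonnegative for small $\varepsilon$. So $\mathbf P_{a,s}\ge0$ and $\mathbf E_a\ge0$. As $\rho\le1$,

$$\operatorname{Cov}(Y_a(u),Y_b(v))\ge(\mathbf T_a)_{uv}\ge\rho(a,b)\,e^{(a+b)g(u,v)}.$$

Multiplying by $e^{-ah(u)-bh(v)}$ gives (4) for $a\le b$. The other case follows by exchanging $(a,u)$ and $(b,v)$. ∎

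### Proof of Theorem 3.4

The integral converges by the Cauchy–Schwarz inequality, because $x_{uv},x_{vu}\ge0$. Extend each $\boldsymbol\xi_u$ by zero to $\mathbb R$, and substitute $r=g(u,v)-t$:

$$\mathbf K(u,v)=\int_{\mathbb R}(g(u,v)-r)_+\;\boldsymbol\xi_u(h(u)-r)\,\boldsymbol\xi_v(h(v)-r)^\top\,\mathrm dr.$$

For $r\ge0$, the kernel $(g-r)_+$ is positive semidefinite on $V\setminus\{o\}$ by Lemma A.1, and its row at $o$ vanishes. For $r<0$, it equals $g+|r|$, which is also positive semidefinite. So the integrand is a positive semidefinite kernel for each $r$. ∎

### Proof of Theorem 3.5

*Sufficiency.* For $s>0$, apply Theorem 3.4 with components $2s\,a_i(u)\,e^{-sa_i(u)t}$. This shows that

$$\rho(a_i(u),a_j(v))^2\,e^{-sD_{ij}(u,v)}$$

is positive semidefinite, and the case $s=0$ follows by taking a limit. Multiplying by $F_{ij}(\mathrm ds)$ and integrating proves the case $\gamma=2$, by the Schur product theorem.

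For $\beta=\gamma-2>0$, the kernel $\rho^\beta$ is positive semidefinite, since $(a+b)^{-\beta}=\Gamma(\beta)^{-1}\int_0^\infty t^{\beta-1}e^{-at}e^{-bt}\,\mathrm dt$. A further Schur product gives the claim.

*Necessity.* Suppose that (6), with $\Psi_{ij}(r)=e^{-r}$, is positive semidefinite on all cycles, for all $p$ and all constants $a_i$. Represent a cycle as $[-\ell,\ell]$, with the endpoints identified to form the root. Then

$$d(u,v)=|u-v|-\frac{(u-v)^2}{2\ell},\qquad h(u)=\frac{\ell^2-u^2}{2\ell},$$

so $x_{uv}\to|u-v|/2$ as $\ell\to\infty$. Hence $\rho(a_i,a_j)^\gamma e^{-(a_i+a_j)|u-v|/2}$ is a stationary matrix-valued covariance on $\mathbb R$. Its spectral density is continuous, and is therefore positive semidefinite at frequency $1$. After removing the factors $(a_ia_j)^{\gamma/2}$, we find that $\varphi((a+b)/2)$ is a positive semidefinite kernel on $(0,\infty)$, where

$$\varphi(m)=\frac{m^{1-\gamma}}{1+m^2}.$$

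A continuous function with this property has the form $\varphi(m)=\int_{\mathbb R}e^{-mt}\,\nu(\mathrm dt)$ for a nonnegative measure $\nu$ (Widder, 1941, Chapter VI). By analytic continuation, the identity holds for $\operatorname{Re}m>0$. Thus

$$|\varphi(\varepsilon+\mathrm i)|\le\varphi(\varepsilon)\le\varepsilon^{1-\gamma}.$$

The left side is asymptotic to $1/(2\varepsilon)$ as $\varepsilon\downarrow0$, which forces $\gamma\ge2$. ∎

### Proof of Corollary 3.7

On $V$, the covariance constructed in the proof of Theorem 3.2 is continuous in the rates. Average the covariance matrix of $(Z_{s_1},\dots,Z_{s_p})$ over the law of $(S_1,\dots,S_p)$. For the last assertion, take $S_i=a_iS$, where $S$ has law $\mu$, and use $\rho(sa,sb)=\rho(a,b)$. ∎

### Proof of Theorem 4.1

Define $B_i:L^2(\mu_i)\to L^2(0,\infty)$ by $B_if=\int f(s)\,e_s\,\mu_i(\mathrm ds)$. Then $H_i=B_iB_i^*$.

*Attainment.* Let $O$ be a maximiser in (1). The maps $J_1f=(f,0)$ and $J_2f=(Of,(I-O^*O)^{1/2}f)$ are isometries into $L^2(\mu_1)\oplus L^2(\mu_2)$, with $J_1^*J_2=O$. Let $\xi_i(t)$ be the image under $J_i$ of the function $s\mapsto e_s(t)$, and put

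$$K_{ij}(u,v)=\int_{-\infty}^{g(u,v)}\big\langle\xi_i(h(u)-r),\ \xi_j(h(v)-r)\big\rangle\,\mathrm dr.$$

On a tree, $g(u,v)$ is the length of the common part of the paths from the root to $u$ and to $v$. So $g(u,v)>r$ is an equivalence relation on $\{h>r\}$, and its indicator is positive semidefinite. Hence so is $\mathbf K$. Integration gives $K_{ii}=\psi_i(d)$ and $K_{12}(u,u)=\operatorname{tr}(B_1OB_2^*)=\mathcal F$.

*Upper bound.* Let $\mathcal G$ be the rooted tree with generations $0,\dots,n$, in which each vertex before the last generation has $N$ children and each edge has length $\varepsilon$. Let $\mathbf W$ be the diagonal matrix with entry $N^{-j}/(n+1)$ at the vertices of generation $j$, so that $\operatorname{tr}\mathbf W=1$.

Given a field with the prescribed marginals, let $\mathbf K_{ij}$ be its covariance matrices on $V$. Put $\mathbf A_i=\mathbf W^{1/2}\mathbf K_{ii}\mathbf W^{1/2}$ and $\mathbf C=\mathbf W^{1/2}\mathbf K_{12}\mathbf W^{1/2}$. Then $\inf_uK_{12}(u,u)\le\operatorname{tr}\mathbf C$. We split $\mathbb R^V$ into orthogonal subspaces and apply (2) to the compressions to each of them.

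Let $\boldsymbol\chi_{y,k}$ be $N^{-k/2}$ times the indicator of the descendants of $y$ that lie $k$ generations below it. The subspaces are of two kinds.

- The *root subspace* is spanned by $\boldsymbol\chi_{o,k}$, $0\le k\le n$.
- Let $1\le j\le n$. Choose a vertex of generation $j-1$, and a member $\boldsymbol\beta$ of a fixed orthonormal basis of the zero-sum vectors on its children. The vectors $\boldsymbol f_k=\sum_y\beta_y\boldsymbol\chi_{y,k}$, $0\le k\le n-j$, span a subspace of *type $j$*. There are $N^{j-1}(N-1)$ such subspaces.

All the listed vectors are orthonormal. Exactly $1+\sum_{j=1}^lN^{j-1}(N-1)=N^l$ of them are supported on generation $l$, so they form a basis.

Choose independent uniform descendants of $y$ and $y'$, respectively $k$ and $l$ generations below. If $y$ and $y'$ are distinct siblings, the distance between the descendants is $(k+l+2)\varepsilon$. If $y=y'$, it is $(k+l)\varepsilon$ except with probability at most $1/N$. Since $\sum_y\beta_y^2=1$ and $\sum_{y\ne y'}\beta_y\beta_{y'}=-1$,

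$$\boldsymbol f_k^\top\mathbf A_i\boldsymbol f_l=\frac{N^{-j}}{n+1}\Big\{\psi_i((k+l)\varepsilon)-\psi_i((k+l+2)\varepsilon)+O(1/N)\Big\}.$$

In the same way, the compression of $\mathbf A_i$ to the root subspace has trace $(n+1)^{-1}\sum_{k=0}^n\psi_i(2k\varepsilon)+O(1/N)$. Write

$$\mathbf H_i^{(m)}=\big[\psi_i((k+l)\varepsilon)-\psi_i((k+l+2)\varepsilon)\big]_{k,l=0}^{m-1}.$$

Sum (2) over the subspaces, using (1) for the root subspace. Since $\mathcal F$ is continuous and homogeneous of degree one,

$$\limsup_{N\to\infty}c_{\mathcal G}(\psi_1,\psi_2)\le\frac1{n+1}\sum_{m=1}^n\mathcal F\big(\mathbf H_1^{(m)},\mathbf H_2^{(m)}\big)+\max_i\frac1{n+1}\sum_{k=0}^n\psi_i(2k\varepsilon).\tag{9}$$

The last term tends to zero as $n\to\infty$, because $\psi_i$ vanishes at infinity. Moreover,

$$\mathbf H_i^{(m)}=\int\boldsymbol e_s\boldsymbol e_s^\top\,\mu_i(\mathrm ds),\qquad\boldsymbol e_s=\big(\sqrt{1-e^{-2s\varepsilon}}\,e^{-sk\varepsilon}\big)_{k=0}^{m-1}.$$

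Identify $\mathbb R^m$ isometrically with the step functions on the intervals $[k\varepsilon,(k+1)\varepsilon)$, $k<m$. The vector $\boldsymbol e_s$ has norm at most $1$, and it converges to $e_s$ in $L^2(0,\infty)$ as $m\to\infty$ and then $\varepsilon\to0$. By dominated convergence, the operators $f\mapsto\int f(s)\boldsymbol e_s\,\mu_i(\mathrm ds)$ converge to $B_i$ in Hilbert–Schmidt norm, in the same iterated limit. By (1), the right side of (9) therefore tends to $\mathcal F$ as $n\to\infty$ and then $\varepsilon\to0$. ∎

### Proof of Theorem 3.3

Statement 3 implies statement 1 by Theorem 3.2, and statement 1 clearly implies statement 2. For two exponential marginals, $\mathcal F=\langle e_{a_i},e_{a_j}\rangle=\rho(a_i,a_j)$. So statement 2 implies statement 3 by Theorem 4.1. ∎

The proof of Theorem 3.8 needs one more lemma. For $u,v\in V$, define a contraction on $L^2(0,\infty)$ by

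$$(T_{uv}\zeta)(t)=\zeta(t-x_{uv}+x_{vu})\,1_{\{t>x_{uv}\}}.$$

Then $T_{uu}=I$ and $T_{uv}^*=T_{vu}$.

**Lemma A.3.** *Let $\psi\in\mathcal C$, $u\in V$ and $\boldsymbol c\in\mathbb R^V$. Then*

$$\Big\|\sum_vc_vT_{uv}H_\psi^{1/2}\Big\|_2^2\le\sum_{v,v'}c_vc_{v'}\,\psi(d(v,v')).$$

*Proof.* Let $f(v)=g(u,v)$ and $\mathbf G^u=[f(v)\wedge f(v')]_{v,v'\in V}$. We first show that $\mathbf G\succeq\mathbf G^u\succeq0$. This is trivial for $u=o$, so suppose that $u\ne o$.

We have $\mathbf L\boldsymbol f=\boldsymbol\delta_u-\boldsymbol\delta_o$ and $0=f(o)\le f\le f(u)$. For $0<t<f(u)$, summing $\mathbf L\boldsymbol f$ over $\{f>t\}$ gives

$$\sum_{e=\{v,v'\}:\ f(v')\le t<f(v)}w(e)\,(f(v)-f(v'))=1.\tag{10}$$

Put $\eta(t)=\sum_vc_v1_{\{t<f(v)\}}$ and $\phi(v)=\int_0^{f(v)}\eta(t)\,\mathrm dt$. Then

$$\boldsymbol c^\top\mathbf G^u\boldsymbol c=\int_0^\infty\eta^2=\boldsymbol c^\top\boldsymbol\phi.$$

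Orient each edge so that $f(v')\le f(v)$. By the Cauchy–Schwarz inequality and (10),

$$\boldsymbol\phi^\top\mathbf L\boldsymbol\phi\le\sum_ew(e)\,(f(v)-f(v'))\int_{f(v')}^{f(v)}\eta^2=\int_0^\infty\eta^2.$$

Since $\phi(o)=0$ and $\mathbf G_o^{-1}$ is the corresponding block of $\mathbf L$, we also have $(\boldsymbol c^\top\boldsymbol\phi)^2\le(\boldsymbol c^\top\mathbf G\boldsymbol c)(\boldsymbol\phi^\top\mathbf L\boldsymbol\phi)$. Together, these relations give $0\le\boldsymbol c^\top\mathbf G^u\boldsymbol c\le\boldsymbol c^\top\mathbf G\boldsymbol c$ for every $\boldsymbol c$.

By the Schur product theorem, applied to each term of the exponential series, $\exp(2s\mathbf G)\succeq\exp(2s\mathbf G^u)$ for $s>0$. The substitution $r=h(u)-t$ shows that

$$\langle T_{uv}e_s,T_{uv'}e_s\rangle=e^{-sh(v)-sh(v')}\int_{-\infty}^{f(v)\wedge f(v')}2s\,e^{2sr}\,\mathrm dr=e^{-sh(v)-sh(v')}\,e^{2s(f(v)\wedge f(v'))}.$$

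With (7), we obtain

$$\Big\|\sum_vc_vT_{uv}e_s\Big\|^2\le\sum_{v,v'}c_vc_{v'}\,e^{-s\,d(v,v')}.$$

Integrate with respect to $\mu(\mathrm ds)$. ∎

### Proof of Theorem 3.8

The bound $c(\psi_1,\psi_2)\le\mathcal F$ follows from Theorem 4.1. We have $\mathcal F>0$ because $\rho>0$. Hölder's inequality for Schatten norms gives

$$\mathcal F\le\|H_1^{1/4}\|_4\,\|H_1^{1/4}H_2^{1/4}\|_2\,\|H_2^{1/4}\|_4=\mathcal A^{1/2}.$$

To prove $c(\psi_1,\psi_2)\ge\mathcal A$, we combine Lemma A.3 with the variational method of Pusz and Woronowicz (1975); see also Petz (1986).

*Step 1: test matrices.* Let $(\alpha_j,\phi_j)$ and $(\beta_k,\zeta_k)$ be the positive eigenvalues and the corresponding orthonormal eigenfunctions of $H_1$ and $H_2$. The matrices $\mathbf K_i=[\psi_i(d(u,v))]_{u,v\in V}$ are positive definite by Lemma A.2 and (7). For a finitely supported real array $\theta$, put

$$C_{uv}=\sum_{j,k}\theta_{jk}\langle\phi_j,T_{uv}\zeta_k\rangle.$$

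Then $C_{uu}=\sum_{j,k}\theta_{jk}\langle\phi_j,\zeta_k\rangle$ for every $u$. Write $\zeta_k=\beta_k^{-1/2}H_2^{1/2}\zeta_k$. The Cauchy–Schwarz inequality and Lemma A.3 give

$$\Big(\sum_vC_{uv}c_v\Big)^2\le\Big(\sum_{j,k}\frac{\theta_{jk}^2}{\beta_k}\Big)\,\boldsymbol c^\top\mathbf K_2\boldsymbol c\qquad\text{for all }\boldsymbol c.$$

The same argument applies to the columns of $\mathbf C$, since $T_{uv}^*=T_{vu}$. Hence, for every $u$,

$$(\mathbf C\mathbf K_2^{-1}\mathbf C^\top)_{uu}\le\sum_{j,k}\frac{\theta_{jk}^2}{\beta_k},\qquad(\mathbf C^\top\mathbf K_1^{-1}\mathbf C)_{uu}\le\sum_{j,k}\frac{\theta_{jk}^2}{\alpha_j}.\tag{11}$$

*Step 2: an averaged bound.* Let $\mathbf W$ be diagonal, with positive diagonal entries and unit trace, and let $\mathbf A_i=\mathbf W^{1/2}\mathbf K_i\mathbf W^{1/2}$. For $\tau>0$, define

$$Q_\tau(H_1,H_2)=\sum_{j,k}\frac{\langle\phi_j,\zeta_k\rangle^2}{\alpha_j^{-1}+\tau\beta_k^{-1}}=\sup_\theta\sum_{j,k}\Big\{2\theta_{jk}\langle\phi_j,\zeta_k\rangle-\frac{\theta_{jk}^2}{\alpha_j}-\tau\frac{\theta_{jk}^2}{\beta_k}\Big\}.$$

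Define $Q_\tau(\mathbf A_1,\mathbf A_2)$ in the same way. Expanding a matrix $\mathbf X$ in the two eigenbases gives

$$Q_\tau(\mathbf A_1,\mathbf A_2)=\max_{\mathbf X}\big\{2\operatorname{tr}\mathbf X-\operatorname{tr}(\mathbf X^\top\mathbf A_1^{-1}\mathbf X)-\tau\operatorname{tr}(\mathbf X\mathbf A_2^{-1}\mathbf X^\top)\big\}.$$

Take $\mathbf X=\mathbf W^{1/2}\mathbf C\mathbf W^{1/2}$, use (11), and optimise over $\theta$. This yields $Q_\tau(\mathbf A_1,\mathbf A_2)\ge Q_\tau(H_1,H_2)$. Since

$$\frac1\pi\int_0^\infty\frac{\tau^{-1/2}\,\mathrm d\tau}{\alpha^{-1}+\tau\beta^{-1}}=\sqrt{\alpha\beta},$$

integration in $\tau$ gives $\operatorname{tr}(\mathbf A_1^{1/2}\mathbf A_2^{1/2})\ge\mathcal A$.

*Step 3: a pointwise bound.* The cross-covariance matrices compatible with $\mathbf K_1$ and $\mathbf K_2$ form a compact convex set. For a standard Gaussian vector $\boldsymbol Y$, the vectors $\mathbf W^{-1/2}\mathbf A_i^{1/2}\boldsymbol Y$ have covariances $\mathbf K_i$. Their cross-covariance $\mathbf K_{12}$ satisfies

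$$\operatorname{tr}(\mathbf W\mathbf K_{12})=\operatorname{tr}(\mathbf A_1^{1/2}\mathbf A_2^{1/2})\ge\mathcal A.$$

So $\max_{\mathbf K_{12}}\operatorname{tr}(\mathbf W\mathbf K_{12})\ge\mathcal A$ for all positive probability weights, and by continuity for all probability weights. By the minimax theorem, a single compatible $\mathbf K_{12}$ has all its diagonal entries at least $\mathcal A$. The reduction to the vertices now gives $c(\psi_1,\psi_2)\ge\mathcal A$.

*Step 4: one exponential marginal.* If $\mu_1$ is the point mass at $a$, then $B_1^*B_2$ has rank one, and $\mathcal F^2=\int\rho(a,s)^2\,\mu_2(\mathrm ds)$. Put $\lambda(s)=\rho(a,s)/\mathcal F$, so that $\int\lambda^2\,\mathrm d\mu_2=1$.

Take the field constructed on $V$ in the proof of Theorem 3.2, and average the covariance matrix of $(\lambda(s)Z_a,Z_s)$ over $\mu_2(\mathrm ds)$. The result has marginals $e^{-ad}$ and $\psi_2(d)$. By (4), its collocated correlation is at least $\int\lambda(s)\rho(a,s)\,\mu_2(\mathrm ds)=\mathcal F$. ∎

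## Appendix B. A Worked Example

Consider the cycle with vertices $o,v_1,v_2,v_3$, in this order, and edges of unit length. For $1/4\le r<1/2$,

$$\mathbf G_o=\frac14\begin{bmatrix}3&2&1\\2&4&2\\1&2&3\end{bmatrix},\qquad\big[1_{\{g(v_k,v_l)>r\}}\big]_{k,l}=\begin{bmatrix}1&1&0\\1&1&1\\0&1&1\end{bmatrix}.$$

The second matrix has determinant $-1$. So the argument that validates tail-down models on trees already fails on this graph. The kernel used in Theorem 3.4 remains positive semidefinite. For instance,

$$\big(\mathbf G_o-\tfrac14\mathbf J\big)_+=\frac14\begin{bmatrix}2&1&0\\1&3&1\\0&1&2\end{bmatrix}.$$

Now take exponential marginals with rates $a_1=1$ and $a_2=4$, for which $\rho=0.8$. Here $d(v_1,v_2)=3/4$, $x_{v_1v_2}=1/4$ and $x_{v_2v_1}=1/2$. The kernel (6), with $\gamma=2$ and $\Psi_{ij}(r)=e^{-r}$, gives

$$\mathbf K(u,u)=\begin{bmatrix}1&0.64\\0.64&1\end{bmatrix},\qquad\mathbf K(v_1,v_2)=\begin{bmatrix}e^{-3/4}&0.64\,e^{-9/4}\\0.64\,e^{-3/2}&e^{-3}\end{bmatrix}.$$

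For these rates, the closed-form kernel has collocated correlation $0.64$ on every network. Theorem 3.2 raises the guarantee to $0.8$, and by Theorem 3.3 no larger value can be guaranteed.
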